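\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Event-Triggered Stabilization with Delayed Impulses:\\ How Many Strongly Unstable Modes\\ the Lyapunov Criterion Can Certify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the reach of the Lyapunov criterion of Zhang and Braverman for periodic event-triggered impulsive control of discrete-time systems with $m$ inputs, sampling period $\Delta$ and impulse delay $\Gamma$. Either the plant is linear and the state feedback is arbitrary, or both are differentiable at the origin. If the criterion holds with any Lyapunov function, then the linearized plant has at most
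\[
m+(\Gamma+1)\left\lfloor (m-1)/\Delta\right\rfloor
\]
eigenvalues of modulus larger than $2+\sqrt2$. For all $m$, $\Delta$ and $\Gamma$, this number is attained with eigenvalues of arbitrarily large modulus, and $2+\sqrt2$ cannot be replaced by a universal constant below $2$. Hence a longer delay increases the number of such modes that can be certified precisely when $m>\Delta$. For quadratic Lyapunov functions, the largest total number of unstable modes is also determined. The bounds restrict the criterion and not the triggering algorithm itself. Three examples show in what sense they are sharp.
\end{abstract}

\section{Introduction}

Impulsive control acts on a system at isolated moments and leaves the input at zero otherwise. When these moments are chosen by an event trigger, the actuator is used only after the state has crossed a threshold. Schemes of this type were developed for discrete-time systems by \cite{Liu2018,Liu2019}. \cite{ZB2023} proposed a trigger that is checked once every $\Delta$ steps and allows a delay of $\Gamma$ steps between an event and its impulse. Their criterion asks for a Lyapunov function that is multiplied by at most $c$ in an uncontrolled step, and by at most $\rho$ from an event to the end of the corresponding impulse. A suitable threshold then exists if $\rho c^\Delta<1$.

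Continuous-time counterparts are given in \cite{ZB2022} and, for pinning control of networks, in \cite{Astri2026}. Balancing growth against contraction in this way also underlies the average dwell-time conditions of \cite{HLT2008}. These results are sufficient conditions, in which the feedback and the Lyapunov function have to be chosen. For a fully actuated linear plant, $\rho$ can be made arbitrarily small. With fewer inputs than states, however, changing the Lyapunov function to reduce $\rho$ may increase $c$, and it is not clear for which plants the criterion can be met at all.

Several converse results are close to this question. \cite{Ishii2008} bounds the tolerable probability of random packet losses, and \cite{CIH2017} give conditions under which frequent losses destabilize a given linear loop. \cite{HSL2017,HSL2018} bound the best rate of stabilization against adversarial switching by means of seminorms. With a linear feedback, the delayed impulse map is a perturbation of $A^{\Gamma+1}$ of rank at most $m$, where $A$ is the state matrix and $m$ is the number of inputs. The eigenvalue estimates of \cite{DHHK2015} then apply, but they depend on the size of the perturbation, which is unrestricted here. Finally, one can count volumes, as in data-rate theorems \citep{Nair2007}. To our knowledge, none of these approaches has produced a sharp bound in terms of $m$, $\Delta$ and $\Gamma$.

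Motivated by this gap, we count the \emph{strongly unstable modes}, that is, the eigenvalues of $A$ of modulus larger than $2+\sqrt2$. We treat linear plants with arbitrary feedback, and nonlinear loops that are differentiable at the origin. The largest number of such modes compatible with the criterion is exactly $m+(\Gamma+1)\lfloor (m-1)/\Delta\rfloor$. The Lyapunov function need not be continuous, convex or homogeneous. For quadratic Lyapunov functions, we also show that the largest number of eigenvalues of modulus at least one is $m+\lfloor((\Gamma+1)m-1)/\Delta\rfloor$. This second number is what volume counting gives, and it can exceed the first by an arbitrarily large factor: for one input, the two numbers are $1$ and $1+\lfloor\Gamma/\Delta\rfloor$. Moreover, \cite{ZB2023} suggested looking for positive effects of the impulse delay. Our formula identifies such an effect for their criterion. If $m>\Delta$, then for each $\Gamma\ge1$ some linear plant satisfies the criterion with delay $\Gamma$ and with no smaller delay.

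Section~\ref{Sec2} recalls the control scheme and the criterion. The bounds are proved in Section~\ref{Sec3}, and Section~\ref{Sec4} contains three examples on their sharpness. Section~\ref{Sec5} summarizes the results and the remaining questions.

\textbf{Notation.} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\sigma_j(M)$ is the $j$th largest singular value of $M$. Eigenvalues are counted with algebraic multiplicity. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The numbers $m\ge1$, $\Delta\ge1$ and $\Gamma\ge0$ are integers, and we put $h=\Gamma+1$.

\section{Problem Formulation}\label{Sec2}

Consider the system
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k)),\qquad x(0)=x_0,
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $f(0,0)=0$. Given a feedback law $\mathbf k$ with $\mathbf k(0)=0$ and event times $k_1<k_2<\cdots$, the input equals $\mathbf k(x(k_i))$ at time $k_i+\Gamma$ and is zero at all other times. Write
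\[
g(x)=f(x,0),\qquad G(x)=f(g^\Gamma(x),\mathbf k(x)),
\]
where $g^\Gamma$ is the $\Gamma$th iterate of $g$. Thus $g$ describes one idle step, and $G$ describes the $h$ steps that follow an event. The event times are generated by
\begin{equation}\label{trigger}
k_{i+1}=\inf\{j\Delta>k_i+\Gamma:\ V(x(j\Delta))>a(1-b)^{j\Delta}\},
\end{equation}
where $a>0$, $0<b<1$, and $k_1$ is the first positive multiple of $\Delta$ at which the threshold is exceeded. The function $V$ is subject to the following hypothesis of \cite{ZB2023}.

\begin{assumption}\label{A}
There are $V:\mathbb R^n\to[0,\infty)$, $\alpha,\beta\in\mathcal K$, $c\ge1$ and $\rho>0$ such that, for all $x$,
\begin{itemize}
\item[(A1)] $\alpha(\|x\|)\le V(x)\le\beta(\|x\|)$;
\item[(A2)] $V(g(x))\le cV(x)$;
\item[(A3)] $V(G(x))\le\rho V(x)$.
\end{itemize}
\end{assumption}

Theorem~3.1 of \cite{ZB2023} states that Assumption~\ref{A} and
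\begin{equation}\label{ZB}
\rho c^\Delta\le(1-b)^{\Delta+\Gamma+1}
\end{equation}
yield asymptotic stability and $k_{i+1}-k_i\ge\Gamma+2$ for initial states with $\beta(\|x_0\|)<a$. Inequality~\eqref{ZB} holds for some $b\in(0,1)$ if and only if $\rho c^\Delta<1$, which leads to the next definition.

\begin{definition}
System~\eqref{sys} is \textbf{certified} by $(\mathbf k,V)$ for $(\Delta,\Gamma)$ if Assumption~\ref{A} holds with
\begin{equation}\label{cert}
\rho c^\Delta<1.
\end{equation}
We call $V$ \textbf{quadratic} if $V$ or $V^2$ is a positive definite quadratic form.
\end{definition}

Replacing $V$ by a positive power of $V$ does not affect~\eqref{cert}. To speak of the modes of the plant, we need the following assumption.

\begin{assumption}\label{B}
At least one of the following holds:
\begin{itemize}
\item[(L)] $f(x,u)=Ax+Bu$, with no regularity required of $\mathbf k$;
\item[(D)] $f$ is differentiable at $(0,0)$ with Jacobian $[A\ \ B]$, and $\mathbf k$ is differentiable at $0$.
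\end{itemize}
\end{assumption}

A \emph{word} $w$ is a finite composition of the maps $g$ and $G$, the empty word being the identity. If $w$ contains $s(w)$ copies of $g$ and $l(w)$ copies of $G$, its \emph{surplus} is
\[
\phi(w)=\Delta\, l(w)-s(w).
\]
A word is \emph{covered} if each of its initial segments, in the order of application, has nonnegative surplus. For matrices $M_1$ and $M_2$, we write $w(M_1,M_2)$ for the product obtained by substituting $M_1$ for $g$ and $M_2$ for $G$.

\begin{remark}
A covered word is an impulse schedule in which every impulse earns $\Delta$ idle steps, to be spent at any later time. Assumption~\ref{A} and~\eqref{cert} give $V(w(x))\le V(x)$ for all such schedules, whether or not trigger~\eqref{trigger} produces them. This robustness is the source of the restrictions below.
\end{remark}

\section{Main results}\label{Sec3}

Put $N(0)=0$ and
\[
N(r)=r+(\Gamma+1)\left\lfloor\frac{r-1}{\Delta}\right\rfloor\quad(r\ge1),
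\]
and let
\[
R(r)=\begin{cases}
\left[\sqrt2\,(1+\sqrt2)^r\dbinom{r+\Gamma}{r}\right]^{1/(\Delta+\Gamma+1)},&0\le r\le\Delta,\\[3mm]
2+\sqrt2,&r>\Delta.
\end{cases}
\]
The binomial theorem gives $(1+\sqrt2)^r\binom{r+\Gamma}{r}\le(2+\sqrt2)^{r+\Gamma}$. Hence $R$ is nondecreasing and $1<R(r)\le2+\sqrt2$. The function $N$ is increasing and, since $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$,
\begin{equation}\label{super}
N(r_1)+N(r_2)\le N(r_1+r_2).
\end{equation}

\begin{theorem}\label{Th1}
Let $m$, $\Delta$ and $\Gamma$ be arbitrary.
\begin{itemize}
\item[(i)] Suppose that system~\eqref{sys} is certified by $(\mathbf k,V)$ for $(\Delta,\Gamma)$ and that Assumption~\ref{B} holds. Then $A$ has at most $N(m)$ eigenvalues of modulus larger than $R(m)$. In particular, at most $N(m)$ eigenvalues have modulus larger than $2+\sqrt2$. It suffices here that (A2) and (A3) hold near the origin.
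\item[(ii)] For every $\mu>1$ and $b\in(0,1)$, there is a linear plant with $m$ inputs and $N(m)$ eigenvalues of modulus $\mu$ that satisfies Assumption~\ref{A} and~\eqref{ZB} with a linear feedback and a quadratic $V$.
\end{itemize}
Furthermore, no constant smaller than $2$ can replace $2+\sqrt2$ in (i) for all $m$, $\Delta$ and $\Gamma$.
\end{theorem}

The proof rests on two lemmas. The first contains the counting argument, and the second allows us to pass from a general Lyapunov function to norms. In both, $X$ is a finite-dimensional complex vector space, $T:X\to X$ is linear, and $E\subset X$ is a subspace of codimension at most $r$.

\begin{lemma}\label{L1}
Suppose that a norm $p$ on $X$ and a constant $\kappa\ge1$ satisfy
\begin{equation}\label{stat}
p(Tv)\le\kappa\,p(v)\quad(v\in X),\qquad p(T^hv)\le\kappa^{-\Delta}p(v)\quad(v\in E).
\end{equation}
Then $T$ has at most $N(r)$ eigenvalues of modulus larger than $R(r)$.
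\end{lemma}

\begin{proof}
If $r=0$, then $T^h$ has norm at most one and the claim is clear. Let $r\ge1$ and suppose that the claim fails. After restricting $T$ to an invariant subspace, we may assume that $X$ has dimension $d=N(r)+1>r$ and that all the eigenvalues $\lambda_1,\dots,\lambda_d$ have modulus at least $\mu$, where $\mu>R(r)$. We intersect $E$ with this subspace and shrink it, if necessary, so that its codimension is exactly $r$. Note that $\kappa\ge\mu>1$.

Let $Y$ be the dual space of $X$ with the dual norm $p^*$, let $S$ be the transpose of $T$, and let $U\subset Y$ be the annihilator of $E$. Then $\dim U=r$. By the Hahn--Banach theorem, the distance from a functional to $U$ equals the norm of its restriction to $E$. Thus~\eqref{stat} gives
\begin{equation}\label{dual}
p^*(Sy)\le\kappa\,p^*(y),\qquad \min_{u\in U}p^*(S^hy+u)\le\kappa^{-\Delta}p^*(y)\qquad(y\in Y).
\end{equation}

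First, we replace $p^*$ by an inner product norm. Fix $\gamma>\sqrt2$ and an auxiliary Euclidean norm on $Y$. A \emph{tree} with root $y$ is a family $(y_\omega)$ in $Y$, indexed by the finite binary strings, such that
\[
y_\emptyset=y,\qquad y_{\omega0}=\kappa^{-1}Sy_\omega,\qquad y_{\omega1}-\kappa^\Delta S^hy_\omega\in U.
\]
Its \emph{energy} is $\sum_\omega\gamma^{-2|\omega|}\|y_\omega\|^2$, where $|\omega|$ is the length of $\omega$. The trees of finite energy form a closed subspace of a weighted $\ell^2$ space, and the map sending a tree to its root is linear and bounded. This map is onto. Indeed, by~\eqref{dual} every $y$ is the root of a tree with $p^*(y_\omega)\le p^*(y)$ for all $\omega$, and $\sum_j2^j\gamma^{-2j}<\infty$.

Let $|y|^2$ be the least energy of a tree with root $y$. Being a quotient norm of a Hilbert space, $|\cdot|$ comes from an inner product. Splitting a minimizing tree into its two subtrees gives $|y|^2\ge\gamma^{-2}(|y_0|^2+|y_1|^2)$. If $\Pi$ is the orthogonal projection onto $U$ for this inner product, we obtain
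\begin{equation}\label{hilbert}
|Sy|\le\gamma\kappa|y|,\qquad |(I-\Pi)S^hy|\le\gamma\kappa^{-\Delta}|y|.
\end{equation}

Next, we consider the polynomials
\[
D(z)=\det\bigl(I-z\Pi S-z^h(I-\Pi)S^h\bigr),\qquad \chi(z)=\det(I-zS).
\]
The factorization
\[
I-z\Pi S-z^h(I-\Pi)S^h=\Bigl(\Pi+(I-\Pi)\sum_{j=0}^{h-1}z^jS^j\Bigr)(I-zS)
\]
shows that $D/\chi$ is a polynomial, and its value at zero is $1$. Take an orthonormal basis whose first $r$ vectors span $U$, and let $M$ be the matrix of $\Pi S+(I-\Pi)S^h$. Then
\[
D(z)=\det\bigl(I-\operatorname{diag}(zI_r,z^hI_{d-r})M\bigr).
\]
By~\eqref{hilbert}, the first $r$ rows of $M$ have length at most $\gamma\kappa$, and the other rows have length at most $\gamma\kappa^{-\Delta}$. Expanding $D$ in principal minors of $M$ and applying Hadamard's inequality, we get
\begin{equation}\label{coef}
D(z)=\sum_{s=0}^{r}\sum_{l=0}^{d-r}D_{s,l}\,z^{s+hl},\qquad
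|D_{s,l}|\le\binom rs\binom{d-r}{l}\gamma^{s+l}\kappa^{s-l\Delta}.
\end{equation}

Lastly, we average $D/\chi$ over the unit circle. Let $\psi_t$ be the mean of $z^t/\chi(z)$ on $|z|=1$. On this circle,
\[
|\chi(z)|\ge(\mu-1)^d,\qquad \frac1{\chi(z)}=\prod_{i=1}^d\Bigl(-\sum_{j\ge1}(\lambda_iz)^{-j}\Bigr).
\]
Since $\psi_t$ is the coefficient of $z^{-t}$ in this series, we have $\psi_t=0$ for $t<d$, and
\begin{equation}\label{psi}
|\psi_t|\le(\mu-1)^{-d},\qquad|\psi_t|\le\binom{t-1}{d-1}\mu^{-t}\qquad(t\ge d).
\end{equation}
The mean of the polynomial $D/\chi$ is its value at zero, so
\begin{equation}\label{key}
1=\sum_{s+hl\ge d}D_{s,l}\,\psi_{s+hl}.
\end{equation}
Every term of~\eqref{key} has $hl\ge d-r>h\lfloor(r-1)/\Delta\rfloor$. As $l$ is an integer, this forces $l\Delta\ge r\ge s$. Therefore
\begin{equation}\label{drop}
\kappa^{s-l\Delta}\le\mu^{s-l\Delta}\le1
\end{equation}
in every term, however large $\kappa$ may be. From~\eqref{coef}--\eqref{drop} we conclude that $1\le(1+\gamma)^d(\mu-1)^{-d}$, that is, $\mu\le2+\gamma$.

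If $r\le\Delta$, then $d=r+1$ and only $l=1$ occurs in~\eqref{key}. The second estimate of~\eqref{psi} now gives
\[
1\le\sum_{s=0}^r\binom rs\gamma^{s+1}\mu^{s-\Delta}\binom{r+\Gamma}{r}\mu^{-s-h}
=\gamma(1+\gamma)^r\binom{r+\Gamma}{r}\mu^{-(\Delta+h)}.
\]
Letting $\gamma\downarrow\sqrt2$, we obtain $\mu\le R(r)$ in both cases, a contradiction.
\end{proof}

\begin{lemma}\label{L2}
Suppose that $p_0$ is a norm on $X$, that $p_j\le p_0$ $(j\ge1)$ are seminorms, and that for all $j\ge0$,
\begin{equation}\label{scale}
p_{j+1}(Tv)\le p_j(v)\quad(v\in X),\qquad p_j(T^hv)\le p_{j+\Delta}(v)\quad(v\in E).
\end{equation}
Then $T$ has at most $N(r)$ eigenvalues of modulus larger than $R(r)$.
\end{lemma}

\begin{proof}
We use induction on $\dim X$, the case $X=\{0\}$ being trivial. We first construct a nonzero seminorm $p$ that satisfies~\eqref{stat} for some $\kappa\ge1$. Put
\[
d_j=\max_{p_0(v)=1}p_j(v),\qquad \theta=\limsup_{j\to\infty}d_j^{1/j}\in[0,1].
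\]
If $\theta=0$, choose $\kappa\ge1$ with $p_0(Tv)\le\kappa p_0(v)$ for all $v$. Then $p=\sup_j\kappa^jp_j$ is finite and satisfies~\eqref{stat} by~\eqref{scale}.

If $\theta>0$, let $\kappa=1/\theta$. For $\eta>1$, the sequence $(\kappa\eta)^jd_j$ is unbounded, so there is $j_0$ with $(\kappa\eta)^{j_0}d_{j_0}\ge1/(\eta-1)$. Define
\[
W_j=\kappa^j\eta^{\,j_0-|j-j_0|},\qquad Z=\sup_jW_jd_j,\qquad p^\eta=Z^{-1}\sup_jW_jp_j.
\]
Here $Z\ge1/(\eta-1)$, and $Z<\infty$ because $(\kappa/\eta)^jd_j\to0$. The seminorm $p^\eta$ has maximum $1$ on the unit sphere of $p_0$. Since $W_0=1$ and $\kappa/\eta\le W_{j+1}/W_j\le\kappa\eta$, it follows from~\eqref{scale} that
\begin{align*}
p^\eta(Tv)&\le\kappa\eta\,p^\eta(v)+(\eta-1)p_0(Tv)&&(v\in X),\\
p^\eta(T^hv)&\le(\eta/\kappa)^\Delta p^\eta(v)&&(v\in E).
\end{align*}
The seminorms $p^\eta$ are $1$-Lipschitz with respect to $p_0$. By the Arzel\`a--Ascoli theorem, they converge uniformly on the sphere along some sequence $\eta\downarrow1$. The limit $p$ is nonzero and satisfies~\eqref{stat}.

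In either case, $X_0=\ker p$ is a proper $T$-invariant subspace. Let $r_0$ be the codimension of $E\cap X_0$ in $X_0$, and let $r_1$ be that of $E+X_0$ in $X$. Then $r_0+r_1=\operatorname{codim}E\le r$. The induction hypothesis applies to $X_0$ and $E\cap X_0$, with the restrictions of the $p_j$. Lemma~\ref{L1} applies to $X/X_0$ and the image of $E$, with the norm induced by $p$. As $R$ is nondecreasing, $T$ has at most $N(r_0)+N(r_1)$ eigenvalues of modulus larger than $R(r)$, and~\eqref{super} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th1}]
Part (ii) is proved in Example~\ref{Ex1}, and the last assertion in Example~\ref{Ex2}. For (i), choose $\varepsilon>0$ so that (A2) and (A3) hold for $\|x\|\le\varepsilon$.

\emph{Case (L).} Choose $\delta>0$ with $\beta(\delta)\le\alpha(\varepsilon)$. Since $\rho\le c^{-\Delta}$, induction on the length shows that every covered word $w$ satisfies
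\begin{equation}\label{bounded}
V(w(x))\le c^{-\phi(w)}V(x)\le\alpha(\varepsilon)\quad\text{and}\quad\|w(x)\|\le\varepsilon\qquad(\|x\|\le\delta).
\end{equation}
Let $X$ be the space of complex row vectors of length $n$, let $Tv=vA$, and let $E=\{v:vB=0\}$. Then $\operatorname{codim}E\le m$. Define
\[
p_j(v)=\sup\{|v\,w(x)|:\ \|x\|\le\delta,\ w\text{ covered},\ \phi(w)\ge j\}.
\]
These seminorms are finite by~\eqref{bounded}, and $p_j\le p_0$. The empty word shows that $p_0$ is a norm. If $w$ is covered and $\phi(w)\ge j+1$, then $g\circ w$ is covered with surplus at least $j$, and $vAw(x)=v\,g(w(x))$. If $w$ is covered and $\phi(w)\ge j$, then $G\circ w$ is covered with surplus at least $j+\Delta$, and $vA^hw(x)=v\,G(w(x))$ for $v\in E$. Hence~\eqref{scale} holds, and Lemma~\ref{L2} gives the claim.

\emph{Case (D).} The Jacobians of $g$ and $G$ at zero are $A$ and $F=A^h+BK$, where $K$ is the Jacobian of $\mathbf k$. By~\eqref{cert}, there is a real number $\tau>\Delta$ with $\rho c^\tau\le1$. Fix a word $w$ with $s(w)\le\tau l(w)$. As $g$ and $G$ are continuous at zero, we have $V(w(x))\le V(x)$ for all small $x$. By (A1), zero is a stable fixed point of $w$, so
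\begin{equation}\label{radius}
w(A,F)\text{ has spectral radius at most }1\quad\text{whenever }s(w)\le\tau l(w).
\end{equation}
This is Lyapunov's first method, for which differentiability at zero is enough. Otherwise, in a suitable splitting $x=x_1+x_2$ and suitable norms, the Jacobian would expand $x_1$ by at least some $\mu_1>1$ and $x_2$ by at most some $\mu_2<\mu_1$. Near zero, $w$ would preserve the cone $|x_2|\le|x_1|$ and expand $|x_1|$ geometrically in it.

Bring $A$ and $F$ simultaneously to block triangular form over $\mathbb C$, so that no pair $(A_i,F_i)$ of diagonal blocks has a nontrivial common invariant subspace. The diagonal blocks of $F-A^h$ are $F_i-A_i^h$, so their ranks $m_i$ satisfy $\sum_im_i\le m$. Fix $i$ and write $[w]=w(A_i,F_i)$. We claim that
\[
\mathcal M=\{[w]:\phi(w)\ge0\}
\]
is bounded. This is clear if $[w]\ne0$ for only finitely many words with $\phi(w)\ge0$. Otherwise there are such words $w_*$, with $[w_*]\neq0$, for which $l(w_*)$ is arbitrarily large, and hence so is
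\[
\tau l(w_*)-s(w_*)\ge(\tau-\Delta)l(w_*).
\]
By Burnside's theorem, a unital complex matrix algebra without nontrivial invariant subspaces is the full matrix algebra \citep[see][also for the trace argument that follows]{RR2000}. Thus finitely many matrices $[w_1],\dots,[w_q]$ span the full algebra. Choose $w_*$ so that all the words $w_jw_*w_{j'}$ satisfy $s\le\tau l$. Their matrices span a nonzero two-sided ideal, which is the full algebra. If $\phi(w)\ge0$, then~\eqref{radius} applies to $ww_jw_*w_{j'}$ and gives
\[
\bigl|\operatorname{tr}\bigl([w]\,[w_jw_*w_{j'}]\bigr)\bigr|\le n\qquad\text{for all }j,j'.
\]
Since the trace pairing is nondegenerate, $\mathcal M$ is bounded.

On complex row vectors of the size of the block, set $Tv=vA_i$, $E=\{v:vF_i=vA_i^h\}$ and
\[
p_j(v)=\sup\{\|v[w]\|:\phi(w)\ge j\}.
\]
As in case (L), the hypotheses of Lemma~\ref{L2} hold, now with $r=m_i$. Summing over the blocks and using~\eqref{super}, we find at most $\sum_iN(m_i)\le N(m)$ eigenvalues of $A$ of modulus larger than $R(m)$.
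\end{proof}

\begin{remark}
If $m\le\Delta$, the criterion needs one input for every eigenvalue of modulus larger than $R(m)$. For fixed $m$, this radius tends to $1$ as $\Delta+\Gamma\to\infty$. With a single input, the eigenvalue $\lambda_2$ of second largest modulus must satisfy
\[
|\lambda_2|^{\Delta+\Gamma+1}\le(2+\sqrt2)(\Gamma+1).
\]
For instance, $\Delta=10$ and $\Gamma=1$ require $|\lambda_2|<1.18$.
\end{remark}

\begin{remark}\label{Rem}
In case (L), the function $V$ served only to bound the states $w(x)$. So if a linear plant has more than $N(m)$ strongly unstable modes, then under every state feedback the states reached along covered words from any ball around zero form an unbounded set. Multiple or clock-dependent Lyapunov functions therefore cannot improve the count, as long as they guarantee stability uniformly over these schedules. Also, $\Delta$ entered the proof only as the exponent in~\eqref{cert}. Even the weaker condition $\rho c<1$ confines a single input to one strongly unstable mode, whatever the delay.
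\end{remark}

\begin{remark}
The algorithm itself is not subject to this bound. Take $\Delta=1$, $A=\operatorname{diag}(4,5,\dots,n+3)$ and $B=(1,\dots,1)^\top$, with $n\ge2$. By Theorem~\ref{Th1}, this plant cannot be certified. However, $A$ is invertible and $(A^{h+1},B)$ is controllable, so some gain $K$ makes $M=(A^h+BK)A$ nilpotent. Choose a norm $V$ with $V(Mx)\le(1-b)^{h+1}V(x)$, and let $V(x_0)<a$. By induction on $i$, the threshold is respected at time $k_i-1$, we have $x(k_i+h)=Mx(k_i-1)$, and so the threshold is respected at time $k_i+h$. Hence $k_{i+1}-k_i\ge\Gamma+2$, and $V(x(k))\le Ca(1-b)^k$ with $C$ independent of $x_0$. Since $x(k)=A^kx_0$ up to time $k_1$, and $k_1\to\infty$ as $x_0\to0$, the closed loop is asymptotically stable.
\end{remark}

For quadratic Lyapunov functions, all the unstable modes can be counted.

\begin{theorem}\label{Th2}
Suppose that Assumption~\ref{B} holds and that system~\eqref{sys} is certified for $(\Delta,\Gamma)$ with a quadratic $V$. Then $A$ has at most
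\[
N_{\mathrm q}=m+\left\lfloor\frac{(\Gamma+1)m-1}{\Delta}\right\rfloor
\]
eigenvalues of modulus at least $1$. For all $m$, $\Delta$ and $\Gamma$, some linear plant with $N_{\mathrm q}$ eigenvalues of modulus larger than $1$ is certified by a linear feedback and a quadratic $V$.
\end{theorem}

\begin{proof}
After a change of coordinates, we may take $V(x)=\|x\|$. In both cases of Assumption~\ref{B}, conditions (A2) and (A3) give $\|A\|\le c$, and $\|vA^h\|\le\rho\|v\|$ for real row vectors $v$ with $vB=0$. Restrict $T:v\mapsto vA$ to the real invariant subspace of the eigenvalues of modulus at least one, and suppose that its dimension $d$ exceeds $m$. This subspace has an orthonormal basis in which $d-m$ vectors satisfy $vB=0$. By Hadamard's inequality and~\eqref{cert},
\[
1\le|\det T^h|\le c^{hm}\rho^{d-m}<c^{\,hm-\Delta(d-m)}.
\]
Thus $\Delta(d-m)<hm$, that is, $d\le N_{\mathrm q}$.

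We now show that the bound is attained. If $N_{\mathrm q}=m$, take $A=2I$, $B=I$ and $\mathbf k(x)=-2^hx$. Otherwise let $n=N_{\mathrm q}$, choose $\nu$ with $\Delta/h<\nu<m/(n-m)$, and put $H=\operatorname{diag}(I_m,-\nu I_{n-m})$. Then $\operatorname{tr}H>0$. We spread this trace over all the modes by a fast rotation, an idea used for stabilization by \cite{CDI2007}. Define
\begin{equation}\label{Omega}
\theta_j=\frac{(2j-n-1)\pi}{n},\qquad
\xi_j=\frac1{\sqrt n}\bigl(e^{\mathrm i\theta_j},\dots,e^{\mathrm in\theta_j}\bigr)^\top,\qquad
\Omega=\sum_{j=1}^n\mathrm i\theta_j\,\xi_j\xi_j^*.
\end{equation}
The $\xi_j$ are orthonormal, $\theta_{n+1-j}=-\theta_j$ and $\xi_{n+1-j}=\bar\xi_j$. So $\Omega$ is real and skew-symmetric, with simple eigenvalues. As $\xi_j^*H\xi_j=\operatorname{tr}H/n$, the eigenvalues of $\Omega+\epsilon H$ are $\mathrm i\theta_j+\epsilon\operatorname{tr}H/n+O(\epsilon^2)$. Fix $\epsilon>0$ so that their real parts are positive, and let
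\[
A=I+t(H+\Omega/\epsilon),\qquad t>0.
\]
All the eigenvalues of $A$ have modulus larger than $1$. As $t\to0$, we have $A^j(A^j)^\top=I+2jtH+O(t^2)$ for each fixed $j$. Hence
\[
\|A\|=1+t+O(t^2),\qquad\sigma_{m+1}(A^h)=1-h\nu t+O(t^2).
\]
Let the columns of $B$ be the first $m$ left singular vectors of $A^h$, and let $K=-B^\top A^h$. Then
\begin{equation}\label{svd}
\|A^h+BK\|=\sigma_{m+1}(A^h).
\end{equation}
With $\mathbf k(x)=Kx$ and $V(x)=\|x\|$, we get $\rho c^\Delta=1-(h\nu-\Delta)t+O(t^2)<1$ for small $t$.
\end{proof}

\section{Examples}\label{Sec4}

The three examples below concern, in turn, the number of modes in Theorem~\ref{Th1}, the size of the radius $R(m)$, and the need for a radius larger than one. In each of them, $f(x,u)=Ax+Bu$ and $\mathbf k(x)=Kx$.

\begin{example}\label{Ex1}
Given $\mu>1$ and $b\in(0,1)$, let $q=\lfloor(m-1)/\Delta\rfloor$ and $n=m+hq=N(m)$. Denote the standard basis of $\mathbb R^n$ by $e_0,\dots,e_{n-1}$, and consider
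\[
Ae_i=\mu\,e_{(i+q)\bmod n},\qquad B=[e_{n-m},\dots,e_{n-1}],\qquad K=-B^\top A^h.
\]
\end{example}

Since $A/\mu$ is a permutation matrix, all $n$ eigenvalues of $A$ have modulus $\mu$. Take
\[
V(x)=\Bigl(\sum_{i=0}^{n-1}t^{2i}x_i^2\Bigr)^{1/2},\qquad t=\Bigl(\frac{\mu}{1-b}\Bigr)^{\Delta+h}>1.
\]
This is a norm, so (A1) holds. The matrix $A$ raises each index by at most $q$, so (A2) holds with $c=\mu t^q$. Because $hq=n-m$, we have
\[
(A^h+BK)e_i=\begin{cases}0,&i<m,\\ \mu^he_{i-m},&i\ge m,\end{cases}
\]
and (A3) holds with $\rho=\mu^ht^{-m}$. From $q\Delta\le m-1$ we get
\[
\rho c^\Delta=\mu^{\Delta+h}\,t^{\,q\Delta-m}\le\mu^{\Delta+h}/t=(1-b)^{\Delta+h},
\]
which is~\eqref{ZB}. This proves Theorem~\ref{Th1}(ii).

The example also exhibits a positive effect of the delay. If $m>\Delta$, then $q\ge1$, and $N(m)$ is strictly increasing in $\Gamma$. For $\mu>2+\sqrt2$, the plant is therefore certified with delay $\Gamma$, while no feedback and no Lyapunov function certify it with a smaller delay and the same $\Delta$. For instance, with $\Delta=1$, the plant
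\[
A=4\begin{bmatrix}0&0&0&1\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\0&0\\1&0\\0&1\end{bmatrix}
\]
can be certified for $\Gamma=1$ but not for $\Gamma=0$.

\begin{example}\label{Ex2}
Let $m=\Delta$, so that $N(m)=m$. For $\mu\ge1$ and $t>0$, consider $A=\mu I+tJ$, where $J$ is the nilpotent Jordan block of size $m+1$. Choose $B$ and $K$ as in~\eqref{svd}, and let $V(x)=\|x\|$.
\end{example}

The matrix $A$ has $N(m)+1$ eigenvalues equal to $\mu$. Assumption~\ref{A} holds with $c=\mu+t$ and $\rho=\sigma_{m+1}(A^h)=1/\|A^{-h}\|$. By the binomial series, a corner entry of $A^{-h}$ has absolute value $\binom{m+\Gamma}{m}\mu^{-h-m}t^m$. Hence
\[
\rho c^\Delta\le\binom{m+\Gamma}{m}^{-1}\mu^{\Delta+h}\Bigl(1+\frac\mu t\Bigr)^m,
\]
and the plant is certified for large $t$ whenever
\[
\mu^{\Delta+\Gamma+1}<\binom{m+\Gamma}{m}.
\]
Thus, for $m=\Delta$, the value of $R(m)^{\Delta+\Gamma+1}$ is optimal up to the factor $\sqrt2(1+\sqrt2)^m$, which does not depend on the delay. If also $\Gamma=m$, the condition reads $\mu<\binom{2m}{m}^{1/(2m+1)}$, and the right-hand side tends to $2$ as $m\to\infty$. This proves the last assertion of Theorem~\ref{Th1}.

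\begin{example}\label{Ex3}
Let $m=1$, and let $n$, $\Delta$ and $\Gamma$ be arbitrary. With $\Omega$ given by~\eqref{Omega}, consider
\[
A_0=\exp(\sqrt2\,\Omega),\qquad A=\mu A_0,\qquad B=(0,\dots,0,1)^\top,\qquad K=-B^\top A^h.
\]
The matrix $A_0$ is orthogonal, so $A$ has $n$ eigenvalues of modulus $\mu$. We show that the plant is certified by a norm $V$ when $\mu>1$ is close enough to $1$.
\end{example}

For $x\ne0$ and $\zeta=e^{2\sqrt2\pi\mathrm i/n}$, we have
\[
B^\top A_0^kx=e^{\sqrt2\,\mathrm ik\theta_1}\sum_{j=1}^n(B^\top\xi_j)(\xi_j^*x)\,\zeta^{k(j-1)}.
\]
The sum is a nonzero polynomial in $\zeta^k$ of degree less than $n$, and $\zeta$ is not a root of unity. It therefore vanishes for at most $n-1$ integers $k$. Let $F_0=(I-BB^\top)A_0^h$. If $l(w)=n$ and $w(A_0,F_0)$ preserved the length of some $x\neq0$, each of the $n$ projections $I-BB^\top$ would act trivially, which would give $n$ such integers. Hence $\|w(A_0,F_0)\|<1$ whenever $l(w)=n$.

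Put $L=n(\Delta+1)$. Only finitely many words have $l(w)=n$ and $s(w)\le L$, so there is $c_0>1$ such that $\|w(A_0,F_0)\|\le c_0^{-L}$ for all of them. Let $\hat A=A_0/c_0$ and $\hat F=c_0^{\Delta+1}F_0$. Every word with $l(w)=n$ then satisfies
\[
\|w(\hat A,\hat F)\|=c_0^{\,L-s(w)}\|w(A_0,F_0)\|\le1.
\]
An arbitrary word splits into such words and one word with $l<n$, so $\|w(\hat A,\hat F)\|\le c_0^L$ for all $w$. Following \cite{RS1960}, define the norm
\[
V(x)=\sup_w\|w(\hat A,\hat F)x\|.
\]
Neither $\hat A$ nor $\hat F$ increases $V$. So Assumption~\ref{A} holds with $c=\mu c_0$ and $\rho=\mu^hc_0^{-\Delta-1}$, and
\[
\rho c^\Delta=\mu^{\Delta+h}/c_0<1\qquad\text{for }1<\mu<c_0^{1/(\Delta+h)}.
\]
One input can therefore certify any number of sufficiently weak unstable modes. In particular, $R(1)$ cannot be replaced by $1$ in Theorem~\ref{Th1}, and Theorem~\ref{Th2} does not extend from quadratic Lyapunov functions to general norms.

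\section{Conclusions}\label{Sec5}

For linear plants with arbitrary state feedback, and for loops differentiable at the origin, the criterion of \cite{ZB2023} can certify $m+(\Gamma+1)\lfloor(m-1)/\Delta\rfloor$ strongly unstable modes and no more. With a quadratic Lyapunov function, the largest total number of unstable modes is $m+\lfloor((\Gamma+1)m-1)/\Delta\rfloor$. By Remark~\ref{Rem}, a criterion for linear plants that exceeds the first number must give up uniform stability over covered schedules, for example by using the order in which the trigger produces idle steps and impulses. Two questions remain open. The best universal modulus in Theorem~\ref{Th1} has only been located in the interval $[2,2+\sqrt2]$, and nonlinear plants with feedback that is not differentiable at the origin are not covered.

\end{document}
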